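# Almost everywhere convergence of Newton's method under a Lipschitz condition in the mean

Claude

*Autonomous unpublished manuscript*

**Abstract**

Newton's method for $f(x)=y$ is studied for locally Lipschitz maps of $\mathbb R^n$ that need not be continuously differentiable or semismooth. Suppose that the Jacobian is Lipschitz continuous in the $L^1$ norm, that is, of bounded variation. Then, at almost every root with nonsingular Jacobian, the unmodified method converges with order two from a set of starting points of density one. Linear convergence is proved for inexact methods whose inner solver is linear, contractive and Lipschitz in the Jacobian. No weaker $L^1$ modulus suffices. Whenever $\omega(t)/t\to\infty$ as $t\to0$, there is a bi-Lipschitz function on the line whose derivative has $L^1$ modulus at most $\omega$, and for which Newton's method ends in a cycle. This happens from almost every starting point, for all roots in $[0,1]$ outside a set of arbitrarily small measure.

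*MSC:* 65H10; 49J52; 26B30

*Keywords:* Nonlinear equations; Newton's method; Inexact Newton methods; Mean Lipschitz condition; Bounded variation

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R^n$ be locally Lipschitz, and let $z$ be a solution of

$$f(x)=y. \tag{1.1}$$

By Rademacher's theorem the Jacobian $f'(x)$ exists almost everywhere, so one may attempt the iteration

$$f'(x_k)\Delta_k=y-f(x_k)+r_k,\qquad x_{k+1}=x_k+\Delta_k,\qquad k=0,1,\dots \tag{1.2}$$

This is Newton's method if $r_k=0$. It is an inexact Newton method if the residual is only controlled by

$$\|P_kr_k\|\le\theta_k\|P_k(f(x_k)-y)\|, \tag{1.3}$$

with invertible matrices $P_k$ and forcing terms $\theta_k$ (see [7,13]).

Much of the local theory asks how little smoothness (1.2) needs. Traub and Woźniakowski [16] found the optimal convergence ball for a Lipschitz Jacobian, and Wang [17] replaced the Lipschitz constant by an integrable function. Chen and Li [5] treated (1.2)–(1.3) under Wang's conditions, including the center condition

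$$\|f'(z)^{-1}f'(x)-I\|\le\int_0^{\|x-z\|}L(u)\,du. \tag{1.4}$$

All these conditions make $f'$ continuous at the root. The nonsmooth theory [11,12,14] replaces continuity by semismoothness or a closely related approximation property, and recent work continues to use such hypotheses [1,15].

Some hypothesis is necessary. Kummer [11] (see also [10]) constructed a bi-Lipschitz function on the line for which Newton's method cycles from almost every starting point. His example, however, concerns one specially prepared root. It leaves open whether Newton's method works at the *typical* root of a Lipschitz map and, if it does not, what must be assumed.

In this paper we answer both questions in terms of the $L^1$ modulus of continuity of $f'$. The decisive hypothesis is the Lipschitz condition in the mean,

$$\int_{\mathbb R^n}\|f'(x+h)-f'(x)\|\,dx\le L\|h\|,\qquad h\in\mathbb R^n. \tag{1.5}$$

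Under (1.5), consider the roots with $\|f'(z)^{-1}\|\le\beta$. We show that Newton's method started at $z+h$ converges with order two for all of them outside a set of measure $C\beta L\|h\|$. Thus the classical radius, of order $1/(\beta L)$, survives as a bound in measure, even when the roots have no convergence ball.

We then show that no weaker modulus can replace $L\|h\|$ in (1.5). In particular, Kummer's phenomenon can occur at most roots of a single function. This contrasts with the pointwise theory, where every modulus of continuity gives local convergence. We know of no earlier form of either result.

The positive result uses the pointwise inequalities for Sobolev functions of Bojarski and Hajłasz [4]. Applying such inequalities along trajectories is an idea from the theory of flows of rough vector fields, in particular from Crippa and De Lellis [6]. Bounded variation is also a borderline in that theory [2,8]. The main additional point here is that every Newton iterate is a bi-Lipschitz function of the root, on a large set and uniformly in $k$. Hence the iterates cannot concentrate on the small set where the Jacobian is misleading. Under any weaker modulus they can be made to concentrate there.

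## 2. Preliminaries

We fix an arbitrary vector norm and its subordinate matrix norm. The letters $C$ and $c$ denote positive constants depending only on $n$ and the norm, and $|E|$ is the Lebesgue measure of $E$. A sequence (1.2) is called *well defined* if $f$ is differentiable, with nonsingular Jacobian, at each of its terms. No generalized derivatives are used.

Up to a constant factor in $L$, condition (1.5) says that the distributional derivative of $f'$ is a finite measure [3]. Let $\mu$ be its total variation, so that $\mu(\mathbb R^n)\le CL$, and put

$$M(x)=\sup_{r>0}\frac{\mu(B(x,r))}{|B(x,r)|}.$$

The Hardy–Littlewood inequality gives

$$|\{M>\lambda\}|\le CL/\lambda. \tag{2.1}$$

We write $R(x,z)=f(z)-f(x)-f'(x)(z-x)$. The following lemma is standard (cf. [3,4]).

**Lemma 2.1.** *Let $f$ be locally Lipschitz and satisfy (1.5). Then $f$ is differentiable wherever $M$ is finite. If $M(x),M(z)\le\lambda$, then*

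$$\|f'(x)-f'(z)\|\le c\lambda\|x-z\|,\qquad \|R(x,z)\|\le c\lambda\|x-z\|^2. \tag{2.2}$$

**Proof.** By the Poincaré inequality in $BV$, the mean oscillation of $f'$ on $B(x,r)$ is at most $CrM(x)$. Summing over the radii $2^{-j}r$, we obtain a matrix $A(x)$ such that

$$\frac1{|B(x,r)|}\int_{B(x,r)}\|f'-A(x)\|\le CrM(x)\qquad(r>0). \tag{2.3}$$

Put $u(p)=f(p)-A(x)p$. For $r\le1$ the maps $v\mapsto(u(x+rv)-u(x))/r$ are uniformly Lipschitz on the unit ball and vanish at $0$. Their derivatives tend to zero in $L^1$ as $r\to0$. By the Arzelà–Ascoli theorem the maps tend to zero uniformly, so $f'(x)=A(x)$.

Now let $r=\|x-z\|$. Average the inequality $\|A(x)-A(z)\|\le\|A(x)-f'\|+\|f'-A(z)\|$ over $B(z,r)\subset B(x,2r)$. By (2.3) this gives the first estimate in (2.2).

Consequently the mean of $\|u'\|$ is at most $C\lambda r$ on every ball of radius at most $2r$ centered at $x$ or $z$. The Poincaré inequality for $u$, summed over dyadic radii, shows that $u(x)$ and $u(z)$ are both within $C\lambda r^2$ of the mean of $u$ on $B(x,2r)$. Since $R(x,z)=u(z)-u(x)$, the second estimate follows. □

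By a *modulus* we mean a positive nondecreasing function $\omega$ on $(0,\infty)$. For a function $u$ on the line, put

$$[u]_\omega=\sup_{h\ne0}\frac{\|u(\cdot+h)-u\|_{L^1}}{\omega(|h|)}.$$

**Lemma 2.2.** *Let $\omega$ be a modulus with $\omega(t)/t\to\infty$ as $t\to0$. For all $V,\kappa>0$ there is $\delta>0$ such that $[u]_\omega\le\kappa$ whenever $u$ has total variation at most $V$ and $\|u\|_{L^1}\le\delta$.*

**Proof.** We have $\|u(\cdot+h)-u\|_{L^1}\le\min\{V|h|,2\delta\}$. Choose $t_0$ with $Vt\le\kappa\omega(t)$ for $t\le t_0$, and take $\delta=\kappa\omega(t_0)/2$. □

## 3. Convergence under the mean Lipschitz condition

We treat exact and inexact methods together, in the form

$$x_{k+1}=x_k-H_k(f'(x_k))\,(f(x_k)-y). \tag{3.1}$$

Here $H_k(A)$ is the matrix that the inner solver applies in place of $A^{-1}$. We put $S_k(A)=I-H_k(A)A$ and $e_k=x_k-z$.

**Theorem 3.1.** *Let $f$ be locally Lipschitz and satisfy (1.5). Let $Z$ be a Borel set on which $f$ is differentiable and $\|f'(z)^{-1}\|\le\beta$. Let $\mathcal A$ be the set of matrices at distance less than $1/(2\beta)$ from $f'(Z)$. Suppose that for some $\gamma\ge0$, all $k$ and all $A,A'\in\mathcal A$,*

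$$\|S_k(A)\|\le\upsilon_k<1,\qquad\|S_k(A)-S_k(A')\|\le\gamma\beta\|A-A'\|. \tag{3.2}$$

*Choose $h\neq0$ and $0<\varepsilon_k\le(1-\upsilon_k)/2$, and define $\rho_0=\|h\|$, $\rho_{k+1}=(\upsilon_k+\varepsilon_k)\rho_k$. Then for all $z\in Z$ outside a set of measure at most*

$$C(1+\gamma)\beta L\sum_{k\ge0}\frac{\rho_k}{\varepsilon_k}, \tag{3.3}$$

*the iteration (3.1) with $y=f(z)$ and $x_0=z+h$ is well defined, has $f'(x_k)\in\mathcal A$, and satisfies*

$$\|e_k\|\le\rho_k,\qquad\|e_{k+1}\|\le\Big(\upsilon_k+\varepsilon_k\frac{\|e_k\|}{\rho_k}\Big)\|e_k\|. \tag{3.4}$$

**Proof.** By Banach's lemma, $\|A^{-1}\|\le2\beta$ on $\mathcal A$. Since $H_k(A)=(I-S_k(A))A^{-1}$, we have

$$\|H_k(A)\|\le4\beta,\qquad\|H_k(A)-H_k(A')\|\le(2\gamma+8)\beta^2\|A-A'\|. \tag{3.5}$$

With $c$ from Lemma 2.1, put

$$\lambda_k=\frac{\varepsilon_k}{76c(1+\gamma)\beta\rho_k}.$$

We regard $x_k$ and $e_k$ as functions of $z$. We shall construct Borel sets $Z=Z_0\supset Z_1\supset\cdots$ such that $x_k$ is defined on $Z_k$ and

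$$\|e_k(z)\|\le\rho_k,\qquad\|e_k(z)-e_k(z')\|\le\tfrac12\|z-z'\|\qquad(z,z'\in Z_k). \tag{3.6}$$

This holds for $k=0$, because $e_0=h$. Given (3.6), let

$$Z_{k+1}=\{z\in Z_k:\ M(z)\le\lambda_k,\ M(x_k(z))\le\lambda_k\}.$$

By (3.6), the map $z\mapsto x_k(z)$ is injective on $Z_k$ and its inverse is $2$-Lipschitz. Hence (2.1) gives

$$|Z_k\setminus Z_{k+1}|\le CL/\lambda_k. \tag{3.7}$$

We now drop the index $k$. Let $z\in Z_{k+1}$, $x=x_k(z)$ and $A=f'(x)$. By Lemma 2.1, $A$ exists and $\|A-f'(z)\|\le c\lambda\rho<1/(2\beta)$. Thus $A\in\mathcal A$, and the next error is

$$e_+=S(A)e+H(A)R(x,z). \tag{3.8}$$

It follows that $\|e_+\|\le\upsilon\|e\|+4c\beta\lambda\|e\|^2$. This proves the second inequality of (3.4), and also $\|e_+\|\le\rho_{k+1}$.

It remains to prove the Lipschitz bound for $e_+$. Let $z'\in Z_{k+1}$, with corresponding $x',e',A'$, and put $\delta=\|z-z'\|$. If $\delta\ge4\rho$, then $\|e_+-e'_+\|\le2\rho\le\delta/2$.

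Suppose that $\delta<4\rho$. By (3.6) we have $\|x-x'\|\le\frac32\delta$, and therefore $\|A-A'\|\le\frac32c\lambda\delta$. Direct expansion gives

$$R(x,z)-R(x',z')=R(z',z)+(f'(z')-A')(z-z')-R(x',x)-(A-A')(z-x).$$

All four points lie in $\{M\le\lambda\}$. By (2.2), the right side has norm at most

$$c\lambda\big(\delta^2+\rho\delta+\tfrac94\delta^2+\tfrac32\rho\delta\big)\le16c\lambda\rho\delta.$$

From (3.8),

$$
\begin{aligned}
e_+-e'_+={}&S(A)(e-e')+(S(A)-S(A'))e'\\
&+H(A)\big(R(x,z)-R(x',z')\big)+(H(A)-H(A'))R(x',z').
\end{aligned}
$$

Using (3.2), (3.5) and $c\beta\lambda\rho\le1$, we obtain

$$\|e_+-e'_+\|\le\tfrac12\upsilon\delta+\big(\tfrac32\gamma+64+3\gamma+12\big)c\beta\lambda\rho\delta\le\big(\tfrac12\upsilon+\varepsilon\big)\delta\le\tfrac12\delta.$$

This completes the induction. The conclusions hold on $\bigcap_kZ_k$, and summing (3.7) gives (3.3). □

**Remark 3.1.** Suppose that a linear inner solver passes the test (1.3) for every right-hand side. Then $\|S_k(A)\|\le\theta_k\operatorname{cond}(P_kA)$. So the first part of (3.2) follows from the condition on forcing terms used in [5,13].

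Both parts hold for $m_k\ge1$ steps of a splitting iteration started at zero, provided that its iteration matrix is a Lipschitz function of $A\in\mathcal A$ with norm at most $q<1$. Indeed, $S_k$ is the $m_k$-th power of that matrix, and $mq^{m-1}$ is bounded in $m$.

## 4. Applications

**Corollary 4.1.** *Let $f$ be locally Lipschitz and satisfy (1.5), and let $h\ne0$. For all $z$ with $\|f'(z)^{-1}\|\le\beta$, outside a set of measure at most $C\beta L\|h\|$, Newton's method for $f(x)=f(z)$ with $x_0=z+h$ is well defined and*

$$\|e_k\|\le2^{1-2^k}\|e_0\|,\qquad\|e_{k+1}\|\le2^{k-2}\frac{\|e_k\|^2}{\|e_0\|}\qquad(k\ge0). \tag{4.1}$$

**Proof.** Apply Theorem 3.1 with $\upsilon_k=\gamma=0$ and $\varepsilon_k=2^{-1-2^k}$. Then $\rho_k=2^{1-k-2^k}\|h\|$ and $\rho_k/\varepsilon_k=2^{2-k}\|h\|$. □

The first inequality in (4.1) is R-quadratic convergence. It also bounds $2^k$ by $1+\log_2(\|e_0\|/\|e_k\|)$, so the second inequality is Q-quadratic convergence up to a logarithm.

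The bound on the exceptional set is optimal up to the constant. Take $n=1$, $h>0$ and $f'=1-\mathbf 1_{[0,h]}$. Then $L=2$, and the method breaks down for every $z\in(-h,0)$.

**Corollary 4.2.** *Let $f$ be locally Lipschitz on an open set $\Omega\subset\mathbb R^n$, with $f'$ locally of bounded variation. For almost every $z$ at which $f'(z)$ is nonsingular, the following holds. The proportion of points $x_0\in B(z,r)$ for which Newton's method for $f(x)=f(z)$ fails to be well defined and to satisfy (4.1) is*

$$o(r\log^2r)\qquad(r\to0). \tag{4.2}$$

*For almost every $y$, every solution of (1.1) has a nonsingular Jacobian and has this property.*

**Proof.** The assertion is local, and a sequence satisfying (4.1) stays within $\|e_0\|$ of $z$. After multiplying $f$ by a smooth cutoff, we may therefore assume (1.5).

Fix $\beta$, let $Z=\{z:\|f'(z)^{-1}\|\le\beta\}$, and let $b(z,r)$ be the proportion in question. The set of pairs $(z,x_0)$ that fail is Borel. Corollary 4.1 and Fubini's theorem give $\int_Zb(z,r)\,dz\le C\beta Lr$. Hence

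$$\sum_{j\ge1}2^jj^{-2}\,b(z,2^{-j})<\infty$$

for almost every $z\in Z$. Since $b(z,r)\le2^nb(z,2^{-j})$ for $2^{-j-1}<r\le2^{-j}$, we obtain (4.2). Now let $\beta$ run through the positive integers.

For the last assertion, a locally Lipschitz map sends null sets to null sets. By the area formula [9], it also sends $\{\det f'=0\}$ to a null set. □

**Corollary 4.3.** *Under the hypotheses of Theorem 3.1, let $\upsilon_k\le\upsilon<1$. For all $z\in Z$ outside a set of measure at most $C(1+\gamma)(1-\upsilon)^{-3}\beta L\|h\|$, the iteration (3.1) from $z+h$ is well defined and*

$$\|e_{k+1}\|\le\Big(\upsilon_k+\frac{1-\upsilon}{2(k+1)}\Big)\|e_k\|.$$

*Thus it converges Q-linearly, and Q-superlinearly if $\upsilon_k\to0$.*

**Proof.** Take $\varepsilon_k=(1-\upsilon)/(2k+2)$. Then $\rho_k\le((1+\upsilon)/2)^k\|h\|$, and so $\sum\rho_k/\varepsilon_k\le8(1-\upsilon)^{-3}\|h\|$. □

**Example 4.1.** Let $n\ge2$. In the open unit cube choose disjoint closed balls $B_i$, with centers $a_i$ and radii $t_i$. Let their union be dense, with volume less than $1/2$, and let $\sum t_i^{n-1}<\infty$. Let $\psi$ be smooth and supported in the open unit ball, with $\psi(v)=-v$ near $0$. Put

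$$f(x)=x+\sum_it_i\,\psi\big((x-a_i)/t_i\big).$$

This map is Lipschitz and satisfies (1.5).

Let $K$ be the part of the cube outside the balls. Then $f'=I$ almost everywhere on $K$, but every point of $K$ is a limit of points $a_i$, at which $f'=0$. So no root in $K$ has a convergence ball, and (1.4) and semismoothness fail at all of these roots. Corollary 4.2 nevertheless applies to $f$, and to $f+f_0$ for every $C^2$ map $f_0$.

The example also shows that residuals cannot be left arbitrary. If $x_0\ne z$ lie in $K$ and $f'(x_0)=I$, then any $\theta_0>0$ in (1.3) permits $x_1=a_i$ for some $i$.

## 5. Failure under every weaker condition

**Theorem 5.1.** *Let $\omega$ be a modulus with $\omega(t)/t\to\infty$ as $t\to0$, and let $0<\varepsilon<1$. There exist a Lipschitz function $g:\mathbb R\to\mathbb R$ and a Borel set $E\subset(0,1)$ with $|E|\ge1-\varepsilon$ such that:*

1. *$g(x)=x$ outside $[0,1]$, $g$ is differentiable outside a countable set, and $1/5\le g'\le3/2$;*
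2. *$\int_{\mathbb R}|g'(x+h)-g'(x)|\,dx\le\omega(|h|)$ for all $h\ne0$;*
3. *for almost every $(x_0,z)\in\mathbb R\times E$, Newton's method for $g(x)=g(z)$ is well defined and ends in a cycle of period at least two.*

We first construct a small perturbation of the identity that traps a fixed proportion of right-hand sides. We then insert copies of it at finer and finer scales. Below, piecewise affine functions are continuous and have finitely many break points.

**Lemma 5.1.** *Let $\omega$ be as in Theorem 5.1 and let $0<\kappa<1/10$. There exist a piecewise affine $\varphi$ vanishing outside $[0,1]$, a finite union $D\subset(0,1)$ of closed intervals with $|D|\le\kappa$, and a Borel set $Y\subset(0,1)$ with $|Y|\ge1/30$, such that $G(x)=x+\varphi(x)$ has the following properties.*

(a) *$0.24\le G'\le1.25$ and $[\varphi']_\omega\le\kappa$.*

(b) *$|\varphi(x')-\varphi(x)|\le\kappa|x'-x|$ for all $x\notin D$ and $x'\in\mathbb R$.*

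(c) *For $y\in Y$, the Newton sequence for $G(x)=y$ with $x_0=y$ avoids the break points, stays in $(-3,4)$, and is periodic and nonconstant.*

**Proof.** We construct $\varphi=\varphi_0+\varphi_1+\varphi_2$, at first only piecewise smooth. Three positive parameters $a,p,q$ are chosen in this order, each small in terms of the preceding choices.

*Step 1: a plateau.* Let $\varphi_0(x)=a\max\{0,\min\{1,4x,4-4x\}\}$ and $G_0(x)=x+\varphi_0(x)$. Thus $G_0(x)=x+a$ on $[1/4,3/4]$. By Lemma 2.2 we can fix $a\le\min\{1/500,\kappa/12\}$ with $[\varphi_0']_\omega\le\kappa/3$.

*Step 2: the prescribed orbits.* Let $p\le a/500$. Let $y_i$ run through the multiples of $4p$ in $[1/3,2/3]$, and put $z_i=y_i-a$, so that $G_0(z_i)=y_i$. For each $i$ choose points $u_{i,1},\dots,u_{i,m_i+1}$ with

$$100p\le u_{i,1}-z_i\le200p,\qquad-3\le\frac{u_{i,k+1}-z_i}{u_{i,k}-z_i}\le-2,$$

stopping at the first point outside $[0,1]$. That last point lies in $[-2,3]$.

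Each choice ranges over an interval of length at least $100p$. We can therefore take all these points distinct, outside $\bigcup_i[y_i,y_i+2p]$, and different from $0,\frac14,\frac34,1$.

For $y=y_i+ps$ with $0<s<1$, we shall arrange that the Newton sequence is

$$y\ \to\ u_{i,1}+qs\ \to\ \cdots\ \to\ u_{i,m_i+1}+qs\ \to\ y. \tag{5.1}$$

For small $q$ the last step is automatic, because $G$ is the identity outside $[0,1]$.

*Step 3: the first step of (5.1).* Let $q<p$. For $y=y_i+ps\in[y_i,y_i+p]$ put $d(y)=y-u_{i,1}-qs$. Then $a-200p\le d\le a$ and $|d'|\le1$. On this interval define $\varphi_1$ by the linear initial value problem

$$(1+\varphi_1')\,d=a+\varphi_1,\qquad\varphi_1(y_i)=0.$$

This equation says exactly that the first step of (5.1) is a Newton step.

Gronwall's inequality gives $|\varphi_1|\le Cp^2/a$ and $|\varphi_1'|\le Cp/a$. Differentiating the equation gives $|\varphi_1''|\le C/a$. Let $\varphi_1$ return affinely to zero on $[y_i+p,y_i+2p]$, and let it vanish outside these intervals.

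Then $\varphi_1'$ has total variation at most $C/a$ and supremum at most $Cp/a$. These bounds are uniform in $q$ and in the choice of the $u_{i,k}$. By Lemma 2.2 we can fix $p$ so that $|\varphi_1'|\le\kappa/3$ and $[\varphi_1']_\omega\le\kappa/3$. We then fix the points $u_{i,k}$.

*Step 4: the intermediate steps.* For small $q$, the intervals $[u_{i,k},u_{i,k}+5q]$ with $k\le m_i$ are disjoint and lie in $(0,1)$. They also avoid the support of $\varphi_1$ and the break points of $\varphi_0$.

Write $u=u_{i,k}$ and $u_+=u_{i,k+1}$. On $[u,u+q]$ define $G=G_0+\varphi_2$ by

$$(u-u_+)\,G'(x)=G(x)-y_i-\frac pq(x-u),\qquad G(u)=G_0(u). \tag{5.2}$$

For the right-hand side $y_i+ps$, this says that the Newton step from $u+qs$ leads to $u_++qs$.

As $q\to0$ we have $G=G_0(u)+O(q)$ on this interval. Recall that $|G_0'-1|\le4a$ and $p\le|u-z_i|/100$. Hence, for small $q$, the right side of (5.2) equals $(u-z_i)(1+\vartheta)$ with $|\vartheta|\le0.02$. Since $(u-z_i)/(u-u_+)\in[\frac14,\frac13]$, we obtain

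$$0.245\le G'\le0.34\qquad\text{on }[u,u+q].$$

Moreover $G'$ is monotone there, because $(u-u_+)G''=G'-p/q<0$.

Let $\varphi_2$ return affinely to zero on $[u+q,u+5q]$, where its slope then lies in $[0,0.2]$. Let it vanish outside these intervals. We have $|\varphi_2|\le q$. The total variation of $\varphi_2'$ is bounded independently of $q$, and $\|\varphi_2'\|_{L^1}=O(q)$. By Lemma 2.2, $[\varphi_2']_\omega\le\kappa/3$ for small $q$.

Let $D$ be the closed $(3q/\kappa)$-neighborhood of the support of $\varphi_2$. For small $q$ we have $D\subset(0,1)$ and $|D|\le\kappa$. If $x\notin D$, then $|\varphi_2(x')-\varphi_2(x)|\le\frac\kappa3|x'-x|$ for all $x'$. Properties (a) and (b) now hold.

*Step 5: interpolation.* Replace each $\varphi_j$ by its piecewise affine interpolant on a fine partition containing all the break points above. The derivatives are replaced by their averages. So the bounds on slopes, supports, variations and $L^1$ norms are preserved, and with them (a) and (b).

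Restrict $s$ to $[\frac14,\frac34]$. The points of (5.1) then stay a positive distance from the original break points. Near these points the Newton maps of the interpolants converge uniformly, off the nodes, to the original continuous Newton map.

Since (5.1) has finitely many steps, for a fine enough partition the new sequence still reaches $(-3,4)\setminus[0,1]$ after $m_i+1$ steps. It then returns exactly to $y$. Only finitely many $y$ lead to a node, and we discard them. The remaining set $Y$ has measure at least $1/24-p/2\ge1/30$. □

We now describe the induction. A *stage* consists of a piecewise affine function $g$, equal to the identity outside $[0,1]$, and a finite set of nodes containing $0$, $1$ and the break points. The open intervals between nodes are called *pieces*, and each piece is labelled *free* or *frozen*. We require that:

- the two unbounded pieces are frozen;
- all slopes lie in $[1/5,3/2]$;
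- the slopes of the free pieces lie in $(0.9,1.1)$.

Fix a probability measure $\mathbb P$ with positive density on the set of pairs $(x_0,y)\in\mathbb R\times(0,1)$, and write $z=g^{-1}(y)$. If $g$ equals the affine function $\ell$ on the piece containing $x_k$, then $x_{k+1}=\ell^{-1}(y)$.

Call a pair *regular* if $x_0\ne z$ and neither $x_0$ nor any of the points $\ell^{-1}(y)$ is a node. Almost every pair is regular. For a regular pair, the set $V=\{z,x_0,x_1,\dots\}$ has at most $m+1$ elements, where $m$ is the number of pieces. So the sequence either reaches $z$ or ends in a cycle of period at least two.

Let $\mathcal T$ be the set of regular pairs whose sequence does not reach $z$. Let $\mathcal S$ be the set of regular pairs whose sequence reaches $z$ and for which $z$ lies in a free piece.

If $x_k\ne z$ lies in a free piece of slope $\sigma$, then $x_{k+1}-z=(1-\bar\sigma/\sigma)(x_k-z)$, where $\bar\sigma\in[1/5,3/2]$ is a mean slope of $g$. Hence

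$$|x_{k+1}-z|<|x_k-z|. \tag{5.3}$$

Every pair in $\mathcal T$ therefore has the following property:

(∗) *The sequence visits some frozen piece $I$ infinitely often, and $\ell_I^{-1}(y)\notin I$, where $\ell_I$ is the affine function of $I$.*

Conversely, consider any function that equals $\ell_I$ on $I$. A well defined Newton sequence for it with property (∗) ends in a cycle of period at least two.

**Lemma 5.2.** *For every stage $g$ and every $0<\eta<1$ there is a stage $\tilde g$, whose nodes include those of $g$, with the following properties. Put $\Phi=\tilde g-g$, and let tildes refer to the new stage.*

(a) *The frozen pieces of $g$ remain frozen pieces, and $\Phi=0$ on them. The newly frozen pieces have total length at most $\eta$.*

(b) *$\|\Phi\|_\infty$, $\|\Phi'\|_{L^1}$ and $[\Phi']_\omega$ are at most $\eta$. If $x$ lies in a free piece of $\tilde g$, then $|\Phi(x')-\Phi(x)|\le\eta|x'-x|$ for all $x'$.*

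(c) *Apart from a set of probability at most $\eta$, each pair in $\mathcal T$ belongs to $\tilde{\mathcal T}$ and satisfies $|\tilde x_k-x_k|\le\eta$ for all $k$.*

(d) *$\mathbb P(\mathcal S\cap\tilde{\mathcal T})\ge\mathbb P(\mathcal S)/1440-\eta$.*

**Proof.** *Step 1: choice of scales.* Divide each free piece into $N$ equal open intervals, called *cells*. The *core* of a cell $(\alpha,\alpha+16b)$ is $(\alpha+5b,\alpha+8b)$. As $N\to\infty$, the indicator function of the union of the cores converges weak-$*$ to $3/16$ on the free pieces. We can therefore choose $N$ so that

$$\mathbb P(\mathcal S\cap\{z\text{ lies in a core}\})\ge\mathbb P(\mathcal S)/6.$$

We also take $N$ so large that, apart from pairs of probability at most $\eta^2/8$, no cell contains two points of $V$.

Next choose $\nu>0$ so that, apart from pairs of probability at most $\eta^2/8$, all points of $V$ are farther than $\nu$ from the nodes and the ends of the cells. Call the regular pairs with both properties *good*.

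Let $b_0$ be the smallest value of $b$. Apply Lemma 5.1 to the modulus $t\mapsto\omega(b_0t)$, with

$$\kappa\le\min\Big\{\frac\nu4,\ \frac{b_0}6,\ \frac\eta3,\ \frac{\eta^2}{4(m+1)^2}\Big\}.$$

We also take $\kappa$ so small that the free slopes stay in $(0.9,1.1)$ after multiplication by $1\pm\kappa$.

*Step 2: random insertion.* For each cell $(\alpha,\alpha+16b)$ choose $\tau$ uniformly in $(\alpha+4b,\alpha+8b)$, independently of the other cells. On that cell put

$$\Phi(x)=\sigma b\,\varphi\big((x-\tau)/b\big),$$

where $\sigma$ is the slope of $g$. The window $\tau+b(-3,4)$ lies inside the cell. Add the new break points and the end points of $\tau+bD$ to the nodes, and freeze the pieces contained in $\tau+bD$.

For every choice of the shifts $\tau$ this defines a stage, and (a) and (b) follow from Lemma 5.1. For the modulus, note that a cell contributes at most $\sigma b\kappa\,\omega(b_0|h|/b)\le\sigma b\kappa\,\omega(|h|)$, and that $\sum\sigma b\le1$. For the last part of (b), note that at most two cells contribute to $\Phi(x')-\Phi(x)$.

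For a fixed point $x$ and a Borel set $W$,

$$\operatorname{Prob}\{x\in\tau+bW\}\le|W|/4. \tag{5.4}$$

Equality holds if $x$ lies in the core and $W\subset[0,1]$.

*Step 3: old sequences persist.* Fix a good pair in $\mathcal T\cup\mathcal S$. For a pair in $\mathcal S$, define $K$ by $x_K\ne z=x_{K+1}$ and consider only the indices $k\le K$. Say that a *hit* occurs at $k$ if $\tilde x_k$ lies in some $\tau+bD$ or is a new node.

If $x_k$ and $\tilde x_k$ lie in the same frozen piece of $g$, then $\tilde x_{k+1}=x_{k+1}$. Suppose instead that they lie in the same cell and that no hit occurs at $k$. Then

$$\tilde x_{k+1}-x_{k+1}=\frac{(g(\tilde x_k)-y)\,\Phi'(\tilde x_k)/\sigma-\Phi(\tilde x_k)}{\sigma+\Phi'(\tilde x_k)}.$$

Here $|g(\tilde x_k)-y|\le1$, and both $|\Phi(\tilde x_k)|$ and $|\Phi'(\tilde x_k)|$ are at most $\sigma\kappa$. So this difference is at most $3\kappa<\nu$ in absolute value. The bound does not depend on the previous error. Up to and including the first hit, $\tilde x_k$ therefore stays within $3\kappa$ of $x_k$, and in the same cell or frozen piece.

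Call a maximal string of consecutive iterates $x_k$ in free pieces a *run*. By (5.3), the points of a run are distinct, so they lie in distinct cells. A run has at most $m+1$ points and is determined by its first point, which belongs to $V$. If no hit has occurred earlier, then $\tilde x_k=x_k$ at the start of a run.

A first hit thus implies one of at most $(m+1)^2$ events of the following kind: the $\tilde g$-sequence started at the first point of a given run has its first hit at a given position of that run. The absence of earlier hits in the run, and the location of the point at this position, depend only on the shifts of the earlier cells of the run. They are independent of the shift of the cell at this position. By (5.4), each event has probability at most $\kappa/4$. Hence

$$\operatorname{Prob}\{\text{some hit}\}\le(m+1)^2\kappa\le\eta^2/4. \tag{5.5}$$

If the pair lies in $\mathcal T$ and there is no hit, the new sequence inherits (∗) and satisfies $|\tilde x_k-x_k|\le3\kappa\le\eta$.

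*Step 4: new sequences are trapped.* Let the good pair lie in $\mathcal S$, with $z$ in a core. Consider the following two events.

- The point $x_K$ lies in a frozen piece of $g$, or is farther than $3\kappa$ from the set $\tau+b[0,1]$ of its cell. By (5.4), this has probability at least $1/2$.
- In the cell of $z$, we have $\zeta=(z-\tau)/b\in Y$. This has probability at least $1/120$.

The events are independent, because $x_K$ and $z$ do not share a cell.

Suppose that both occur and that there is no hit. Then $\tilde g=g$ near $\tilde x_K$, so $\tilde x_{K+1}=z$. In the coordinate $\xi=(x-\tau)/b$ of the cell of $z$, the equation $\tilde g(x)=y$ reads $G(\xi)=\zeta$, and the current iterate is $\xi=\zeta$. By Lemma 5.1(c), the sequence cycles from then on. This happens with probability at least $1/240-\eta^2/4$.

*Step 5: choice of the shifts.* Let $X$ be the $\mathbb P$-measure of the exceptional set in (c), and let $U=\mathbb P(\mathcal S\cap\tilde{\mathcal T})$. For each choice of shifts, almost every pair is regular for $\tilde g$. Averaging over the shifts and using Steps 3 and 4, we obtain

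$$\mathbb EX\le\eta^2/2,\qquad\mathbb EU\ge\mathbb P(\mathcal S)/1440-\eta^2/2.$$

The event $X>\eta$ has probability at most $\eta/2$, and $U\le1$. Hence some choice of shifts gives both $X\le\eta$ and $U\ge\mathbb P(\mathcal S)/1440-\eta$. □

**Proof of Theorem 5.1.** Let $g_0$ be the identity, with $(0,1)$ free. Obtain $g_{j+1}$ from $g_j$ by Lemma 5.2, with $\eta=\eta_{j+1}$ chosen as follows.

Write $x_k^j$ for the Newton sequence of $g_j$. Choose $\nu_j>0$ so that, apart from pairs of probability at most $2^{-j}$, all the points $x_k^j$ are farther than $\nu_j$ from the nodes of $g_j$. This is possible because each sequence takes finitely many values. With $\eta_0=\varepsilon$, put

$$\eta_{j+1}=\min\{\eta_j/2,\ \nu_j/4\}.$$

The functions $g_j$ converge uniformly to a function $g$, and their derivatives converge in $L^1$. The bounds on the slopes pass to the limit, and $[g']_\omega\le\sum_{j\ge1}\eta_j\le1$.

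Let $x$ be a point that is not a node of any stage. If $x$ lies in a frozen piece of some $g_j$, then $g=g_j$ near $x$. Otherwise Lemma 5.2(b) bounds the difference quotients of $g_j-g_{j-1}$ at $x$ by the summable sequence $\eta_j$. In both cases $g$ is differentiable at $x$, and

$$g'(x)=\lim_jg_j'(x). \tag{5.6}$$

This proves assertions 1 and 2.

Let $F$ be the union of the frozen pieces of all stages, and put $E=(0,1)\setminus F$. Then $|E|\ge1-\varepsilon$. By Lemma 5.2(c) and (d),

$$\mathbb P(\mathcal T_{j+1})\ge\mathbb P(\mathcal T_j)+\mathbb P(\mathcal S_j)/1440-2\eta_{j+1}.$$

Therefore $\sum_j\mathbb P(\mathcal S_j)<\infty$. By the Borel–Cantelli lemma, almost every pair is regular at all stages and has an index $J$ with the following property. For every $j\ge J$, the pair lies outside $\mathcal S_j$, outside the exceptional set of Lemma 5.2(c) for $g_j$, and outside the exceptional set used to define $\nu_j$.

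Take such a pair with $y\in g(E)$. Since $g=g_j$ on the frozen pieces of $g_j$, the root $g_j^{-1}(y)$ lies in a free piece for every $j$. The pair must therefore belong to $\mathcal T_j$ for all $j\ge J$.

By Lemma 5.2(c), $x_k^j$ converges as $j\to\infty$ to a point $x_k$, and

$$|x_k-x_k^j|\le\sum_{i>j}\eta_i\le\nu_j/2\qquad(j\ge J).$$

Thus $x_k$ lies in the same piece of $g_j$ as $x_k^j$, for every $j\ge J$. In particular it is not a node of any stage, and (5.6) gives $g_j'(x_k^j)\to g'(x_k)$. Passing to the limit in

$$g_j'(x_k^j)\,(x_{k+1}^j-x_k^j)=y-g_j(x_k^j),$$

we see that $(x_k)$ is the Newton sequence of $g$. It inherits (∗) from the stage $g_J$, so it ends in a cycle of period at least two. Since $g$ is bi-Lipschitz, null sets of right-hand sides correspond to null sets of roots. This proves assertion 3. □

Combining the two directions gives the following characterization.

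**Theorem 5.2.** *Let $n\ge1$ and let $\omega$ be a modulus. Consider the locally Lipschitz maps $f:\mathbb R^n\to\mathbb R^n$ such that, for every bounded measurable set $K$ and some constant $C_{f,K}$,*

$$\int_K\|f'(x+h)-f'(x)\|\,dx\le C_{f,K}\,\omega(\|h\|),\qquad0<\|h\|\le1. \tag{5.7}$$

*The following statements are equivalent.*

(i) *$\liminf_{t\to0}\omega(t)/t<\infty$.*

(ii) *For every such $f$ and almost every $z$ with $f'(z)$ nonsingular, the starting points from which Newton's method for $f(x)=f(z)$ is well defined and converges to $z$ have density one at $z$.*

**Proof.** Suppose that (i) holds. In each coordinate direction, a sequence of difference quotients of $f'$ with steps tending to zero is bounded in $L^1_{\rm loc}$. So $f'$ is locally of bounded variation, and Corollary 4.2 gives (ii).

Suppose that (i) fails. Choose $C$ with $|h_1|\le C\|h\|$ for all $h$, and let $g$ be given by Theorem 5.1 for the modulus $t\mapsto\omega(t/C)$. The map

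$$f(x)=(g(x_1),x_2,\dots,x_n)$$

satisfies (5.7). For almost every $z\in E\times\mathbb R^{n-1}$, Newton's method fails from almost every starting point. □

## 6. Discussion of the assumptions

The failure in Theorem 5.1 is not caused by a singular Jacobian or by an unfortunate choice of generalized derivative. The map in the proof of Theorem 5.2 is the gradient of a strongly convex function with Lipschitz gradient, and the iterates meet only points of differentiability.

For bi-Lipschitz increasing functions on the line, the set $E$ cannot have full measure. Let $m$ be the essential infimum of $g'$ on $(0,1)$. The points $z\in(0,1)$ with $g'(z)<\frac32m$ form a set of positive measure, and every well defined Newton step sufficiently near such a point reduces the error.

Newton's iterates do not change when $f$ is replaced by $Af$ with $A$ invertible. Hence Corollary 4.1 may be applied with the most favorable scaling of the equations. The hypotheses and conclusions of Corollary 4.2 and Theorem 5.2 are invariant under this transformation.

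Taking $\omega(t)=t\log(e+1/t)$ in Theorem 5.1 gives $g'-1\in W^{s,p}(\mathbb R)$ for all $0<s<1$ and $p\ge1$ with $sp<1$. On the other hand, a Jacobian in $W^{s,p}$ is continuous if $sp>n$, and is locally of bounded variation if $s\ge1$. Theorem 5.2 settles the question for $L^1$ moduli in every dimension. It does not decide the fractional classes with $s<1$ and $1\le sp\le n$.
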